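# A Short Entrywise Proof of the Convergence Rates of the Joint Penalty Covariance Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Maurya (2016). The theorem states that, for sub-gaussian data, the joint penalty (JPEN) method estimates a correlation matrix with $s$ non-zero off-diagonal entries at rate $\sqrt{s\log p/n}$ in Frobenius norm, and the covariance matrix at rate $\sqrt{(s+1)\log p/n}$ in operator norm. We bound the entries of both error matrices by one chain of four scalar inequalities, and then count the non-zero entries. The only probabilistic estimate is a Chernoff bound, which is proved in full. Like the original proof, ours needs a sufficiently large constant in the $\ell_1$ penalty. We give an explicit constant and show that some such requirement is necessary.

**Keywords:** Sparsity, Eigenvalue Penalty, Thresholding

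## 1. Introduction

When the number of variables $p$ is large relative to the sample size $n$, the sample covariance matrix needs regularization. One remedy is shrinkage towards the identity, which improves conditioning [Ledoit and Wolf (2004)]. Another is thresholding, which produces sparsity [Bickel and Levina (2008), El Karoui (2008)]. Rothman (2012), Xue et al. (2012) and Cui et al. (2016) combine an $\ell_1$ penalty with a device that enforces positive definiteness. The JPEN estimator of Maurya (2016) combines it with a penalty on the variance of the eigenvalues.

Maurya's main result is his Theorem 3.1 (we use the numbering of the arXiv version). Its proof follows Rothman et al. (2008). It first confines the minimizer to a Frobenius ball by bounding the objective on the boundary, using a tail inequality quoted from Ravikumar et al. (2011). It then passes from correlations to covariances by expanding a product of three perturbed matrices.

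We know of no other published proof for this estimator, but a shorter one can be assembled from the thresholding literature. As Maurya notes when deriving his algorithm, JPEN is soft thresholding followed by linear shrinkage. The entrywise analysis of thresholding goes back to Bickel and Levina (2008) and Rothman et al. (2009), and Wainwright (2019, §6.5) gives a compact version. Rigollet and Tsybakov (2012) obtain the Frobenius rate when the variances are known. Choi et al. (2019) show that suitable linear shrinkage preserves rates. Thresholding of sample correlations is treated by Cai and Liu (2011) and Shu and Nan (2019), and Fan et al. (2016) describe it as entry-dependent thresholding of covariances.

On this route the unknown variances still cost two separate arguments. **(i)** Dividing by the sample standard deviations calls for a concentration inequality for sample correlations, as in Bien (2019, Appendix E). **(ii)** Multiplying by them again calls for the matrix expansion above, with operator norm bounds on its factors.

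In this paper we keep the entrywise approach and replace both (i) and (ii) by one observation. In standardized units, a covariance entry is the corresponding correlation entry times a factor $g$ close to 1. Correlations lie in $[-1,1]$ both before and after regularization, so each of the two conversions costs at most $|g-1|$. No random denominator has to be controlled and no matrix product is expanded.

Section 2 defines the estimators, Section 3 states the results, and Section 4 is a summary. Appendix A contains the whole proof of the main theorem. Appendix B proves the supplementary statements.

**Notation:** For a matrix $M$, we write $\|M\|$ for the operator norm, $\|M\|_F$ for the Frobenius norm, $\|M\|_1$ for the sum of the absolute entries, and $|M|_\infty$ for the largest absolute entry. The diagonal and off-diagonal parts are $M^+$ and $M^-$. The eigenvalues of a symmetric $M$ are $\sigma_i(M)$, with mean $\bar\sigma_M$. Throughout, $p\ge2$ and
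$$r=\sqrt{(\log p)/n}.$$

## 2. Background and Problem Set-up

We observe independent copies $X^{(1)},\dots,X^{(n)}$ of a mean zero vector $X\in\mathbb R^p$ with covariance matrix $\Sigma_0$, standard deviations $w_i=\sqrt{\Sigma_{0ii}}>0$ and correlation matrix $R_0$. Let $S=n^{-1}\sum_\ell X^{(\ell)}X^{(\ell)T}$. Remark 4 below covers centering at the sample mean.

The sample correlation matrix $K$ satisfies
$$S_{ij}=\sqrt{S_{ii}S_{jj}}\,K_{ij},\qquad K_{ii}=1,\qquad |K_{ij}|\le1. \tag{2.1}$$
If some $S_{ii}$ vanishes, we set the off-diagonal entries in that row and column of $K$ to zero, so that (2.1) always holds.

### 2.1 The Estimators

For a symmetric matrix $M$ and $\lambda,\gamma\ge0$, put
$$J(M)=\underset{A=A^T,\ \mathrm{tr}A=\mathrm{tr}M}{\arg\min}\Big[\|A-M\|_F^2+\lambda\|A^-\|_1+\gamma\sum_{i=1}^p\{\sigma_i(A)-\bar\sigma_A\}^2\Big]. \tag{2.2}$$
The JPEN estimators are
$$\hat R_K=J(K),\qquad \hat\Sigma_K=(S^+)^{1/2}\hat R_K(S^+)^{1/2},\qquad \hat\Sigma_S=J(S).$$
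Maurya takes $\lambda\asymp\gamma\asymp r$. With $t=\mathrm{tr}(M)/p$, he also imposes
$$\sigma_{\min}\Big\{M+\gamma tI-\frac\lambda2\,\mathrm{sign}(M+\gamma tI)\Big\}>\epsilon. \tag{2.3}$$
We read (2.3) as holding for some $\epsilon>0$, since the printed "for all" cannot be met. Our upper bounds do not use this condition.

### 2.2 Our Contribution

**i)** We prove both rates of the main theorem together, without quoting any result on estimation or concentration.

**ii)** The proof needs fewer assumptions. It does not use (2.3) or a lower bound on $\gamma$, and bounded variances can replace the eigenvalue bounds on $\Sigma_0$. It also covers bounded $p$.

**iii)** Two examples mark the limits of the theorem. The constant in $\lambda\asymp r$ cannot be arbitrary, and the companion theorems for the inverse covariance matrix fail under their stated assumptions.

## 3. Analysis of JPEN Method

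**Def:** A mean zero random variable $Y$ is sub-gaussian with parameter $\tau$ if
$$\mathbb P(|Y|>u)\le e^{-u^2/(2\tau)}\quad\text{for all }u\ge0. \tag{3.1}$$

Maurya works under the standing requirement $s\log p=o(n)$. We assume only $r\le1/2$, which that requirement implies for large $n$. The quantities $p$, $s$ and $\Sigma_0$ may vary with $n$, while the constants $\tau$ and $\bar k$ below are fixed.

### 3.1 Covariance Matrix Estimation

The assumptions are those of the original theorem.

**A0.** Each $Y_i=X_i/w_i$ is sub-gaussian with parameter $\tau$.

**A1.** The set $E=\{(i,j):i\ne j,\ \Sigma_{0ij}\ne0\}$ has at most $s$ elements, where $s\ge1$.

**A2.** The eigenvalues of $\Sigma_0$ lie in $[1/\bar k,\bar k]$.

From A2 the proofs use only $w_i^2\le\bar k$. The sampling error enters through the single quantity
$$\delta=|T-R_0|_\infty,\qquad\text{where } T_{ij}=\frac{S_{ij}}{w_iw_j}.$$
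Here $T$ is standardized by the true standard deviations, so each of its entries is an average of independent variables.

The first lemma is Maurya's closed form. The second contains the simplification. The third is Bernstein's classical moment argument [see Boucheron et al. (2013)].

**Lemma 3.1.** *With $t=\mathrm{tr}(M)/p$,*
$$J(M)_{ii}=\frac{M_{ii}+\gamma t}{1+\gamma},\qquad J(M)_{ij}=\frac{\mathrm{sign}(M_{ij})\max(|M_{ij}|-\lambda/2,\,0)}{1+\gamma}\quad(i\ne j).$$

**Lemma 3.2.** *Let $\eta=3\delta+\lambda/2+\gamma$. Under A2, for every sample,*
$$|K-R_0|_\infty\le2\delta,\qquad |\hat R_K-R_0|_\infty\le\eta,\qquad |\hat\Sigma_K-\Sigma_0|_\infty\le\bar k\eta.$$

**Lemma 3.3.** *Under A0, $\mathbb P(\delta>2a\tau r)\le2p^{4-a}$ for every $a>0$. In particular $\delta=O_P(r)$.*

**Theorem 3.1.** *Assume A0, A1 and A2, and let $\lambda+\gamma=O(r)$. Suppose that $\lambda$ is large enough in either of the following senses:*

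*(a) $\lambda\ge48\tau r$;*

*(b) $|K-R_0|_\infty\le\lambda/2$ with probability tending to one.*

*Then*
$$\|\hat R_K-R_0\|_F=O_P\Big(\sqrt{\frac{s\log p}{n}}\Big)\quad\text{and}\quad\|\hat\Sigma_K-\Sigma_0\|=O_P\Big(\sqrt{\frac{(s+1)\log p}{n}}\Big). \tag{3.2}$$

**Remark: 1.** Maurya's statement says only $\lambda\asymp r$. His proof chooses $\lambda\ge2C_1r$, where $C_1r$ is a high probability bound for $|K-R_0|_\infty$. This is case (b), so every choice covered by his proof is covered here. Proposition 3.1 shows that the statement is false if the constant is arbitrary. Our inequalities hold sample by sample, so $\lambda$ and $\gamma$ may depend on the data within the stated bounds.

**2.** In case (a), the proof shows that with probability at least $1-2p^{-2}$ we have $\delta\le\lambda/4$ and all zeros of $\Sigma_0$ are estimated as zero. Let $d$ be the largest number of elements of $E$ in a row. On this event,
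$$\|\hat R_K-R_0\|_F\le\big(\tfrac54\lambda+\gamma\big)\sqrt s,\qquad \|\hat\Sigma_K-\Sigma_0\|\le\bar k\big(\tfrac54\lambda+\gamma\big)\big(1+\min(\sqrt s,d)\big).$$
The bound with $d$ holds because the operator norm of a symmetric matrix is at most its largest absolute row sum. For tridiagonal $\Sigma_0$ it gives the rate $r$, where (3.2) gives only $\sqrt p\,r$.

**3.** If $s\log p=o(n)$, then (3.2) and A2 place the eigenvalues of $\hat\Sigma_K$ in $[1/(2\bar k),2\bar k]$ with probability tending to one. Thus the estimator is well-conditioned.

**4.** If $r\to0$, the theorem also holds for the centered sample covariance matrix, with divisor $n$ or $n-1$, and with 49 in place of 48. See Appendix B.

**Proposition 3.1.** *Let $X\sim N(0,I_p)$, $s=1$ and $\lambda=\gamma=2r$. There are sample sizes $n=n(p)\ge p^2$ such that, as $p\to\infty$, condition (2.3) holds for $M=K$ and $\epsilon=1/2$ with probability tending to one, but both conclusions in (3.2) fail.*

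The counting argument also gives Maurya's second theorem.

**Theorem 3.2.** *Assume A0, A1 and A2, and let $\lambda+\gamma=O(r)$. Suppose that $\lambda\ge24\bar k\tau r$, or that $|(S-\Sigma_0)^-|_\infty\le\lambda/2$ with probability tending to one. Then*
$$\|\hat\Sigma_S-\Sigma_0\|_F=O_P\Big(\sqrt{\frac{(s+p)\log p}{n}}\Big).$$

### 3.2 Estimation of Inverse Covariance Matrix

Maurya estimates $R_0^{-1}$ by $\hat Z_K=J(\hat R_K^{-1})$. He estimates $\Omega_0=\Sigma_0^{-1}$ by $\hat\Omega_K=(S^+)^{-1/2}\hat Z_K(S^+)^{-1/2}$ or by $\hat\Omega_S=J(\hat\Sigma_S^{-1})$. His Theorems 3.3 and 3.4 assert the analogous rates when A1 is imposed on $\Omega_0$ instead of $\Sigma_0$.

These statements need further assumptions, even when the constant in $\lambda$ is large. The first thresholding step can erase many small covariances whose joint effect on the inverse is not small.

**Proposition 3.2.** *Fix $c\ge48$ and let $\lambda=\gamma=cr$. There is a sequence of Gaussian models satisfying A0 and A2, with $\Sigma_0=R_0$, such that:*

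*(i) $\Omega_0$ has $s=2(p-1)$ non-zero off-diagonal entries, and $(p+s)\log p=o(n)$;*

*(ii) with probability tending to one, (2.3) holds with $\epsilon=1/2$ at both stages of each estimator;*

*(iii) the $(1,1)$ entries of $\hat Z_K$, $\hat\Omega_K$ and $\hat\Omega_S$ tend in probability to $100/99$, whereas $(\Omega_0)_{11}\to101/100$.*

## 4. Summary

The JPEN rates follow from two facts: every entry of the error is $O_P(r)$, uniformly, and only $O_P(s)$ off-diagonal entries are non-zero. The eigenvalue penalty moves a correlation by at most $\gamma$. In standardized units, each passage between covariances and correlations moves an entry by at most $\delta$. One tail bound for $\delta$ therefore gives both rates.

## Appendix A.

Write $\hat R=\hat R_K$ and $\hat\Sigma=\hat\Sigma_K$.

**Proof of Lemma 3.1.** Under the trace constraint, the eigenvalue sum in (2.2) equals $\|A-tI\|_F^2$. The objective is then a sum of functions of single entries $x=A_{ij}$, namely
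$$(x-M_{ii})^2+\gamma(x-t)^2\quad(i=j),\qquad (x-M_{ij})^2+\lambda|x|+\gamma x^2\quad(i\ne j).$$
The stated values are their unique minimizers. These values form a symmetric matrix of trace $\mathrm{tr}M$, which therefore solves (2.2). ∎

**Proof of Lemma 3.2.** Fix $i,j$, possibly equal, and let $g=\sqrt{T_{ii}T_{jj}}$. Since $g$ lies between $T_{ii}$ and $T_{jj}$, we have $|g-1|\le\delta$. By (2.1) and the definition of $\hat\Sigma$,
$$T_{ij}=gK_{ij},\qquad \hat\Sigma_{ij}-\Sigma_{0ij}=w_iw_j\,(g\hat R_{ij}-R_{0ij}).$$
Lemma 3.1 gives $|\hat R_{ij}|\le|K_{ij}|\le1$ and $|\hat R_{ij}-K_{ij}|\le\lambda/2+\gamma$. Hence neighbouring terms of the following chain differ by at most the amount shown:
$$R_{0ij}\ \overset{\delta}{\longleftrightarrow}\ gK_{ij}\ \overset{\delta}{\longleftrightarrow}\ K_{ij}\ \overset{\lambda/2+\gamma}{\longleftrightarrow}\ \hat R_{ij}\ \overset{\delta}{\longleftrightarrow}\ g\hat R_{ij}.$$
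Adding the first two, three and four steps, and using $w_iw_j\le\bar k$, gives the three claims. ∎

**Proof of Lemma 3.3.** By (3.1), $\mathbb P(Y_i^2/(2\tau)>u)\le e^{-u}$, so the $m$th moment of $Y_i^2/(2\tau)$ is at most $m!$. Let $U=\pm Y_iY_j/(2\tau)$, with either sign. Cauchy–Schwarz gives $\mathbb E|U|^m\le m!$. As $r\le1/2$,
$$\mathbb Ee^{rU}\le1+r\,\mathbb EU+\sum_{m\ge2}r^m\le\exp(r\,\mathbb EU+2r^2).$$
Now $\pm n(T_{ij}-R_{0ij})/(2\tau)$ is a sum of $n$ independent copies of $U-\mathbb EU$. Markov's inequality for the exponential of $r$ times this sum yields
$$\mathbb P\{\pm(T_{ij}-R_{0ij})>2a\tau r\}\le e^{2nr^2-anr^2}=p^{2-a}.$$
Sum over the two signs and the $p^2$ entries. Since $p\ge2$, the resulting bound tends to zero uniformly as $a\to\infty$. ∎

**Proof of Theorem 3.1.** Let $N$ be the number of off-diagonal pairs $(i,j)\notin E$ with $\hat R_{ij}\ne0$. By Lemma 3.1, any such pair has $|K_{ij}-R_{0ij}|=|K_{ij}|>\lambda/2$.

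In case (b), it follows that $N=0$ with probability tending to one. In case (a), Lemma 3.2 shows that $N>0$ forces $\delta>\lambda/4\ge12\tau r$. Lemma 3.3 with $a=6$ then gives $\mathbb EN\le p^2\cdot2p^{-2}=2$. In both cases $s+N=O_P(s)$.

Each of $\hat R-R_0$ and $\hat\Sigma-\Sigma_0$ has at most $s+N$ non-zero off-diagonal entries, and the first has zero diagonal. By Lemma 3.2,
$$\|\hat R-R_0\|_F\le\eta\sqrt{s+N},$$
$$\|\hat\Sigma-\Sigma_0\|\le\|(\hat\Sigma-\Sigma_0)^+\|+\|(\hat\Sigma-\Sigma_0)^-\|_F\le\bar k\eta\,\big(1+\sqrt{s+N}\big).$$
Lemma 3.3 gives $\eta=O_P(r)$, which proves (3.2). ∎

## Appendix B.

Nothing in this appendix is needed for Theorem 3.1.

**Proof of Theorem 3.2.** We have $|S-\Sigma_0|_\infty\le\bar k\delta$, and so $|S|_\infty\le\bar k(1+\delta)$. Lemma 3.1 gives $|\hat\Sigma_S-S|_\infty\le\lambda/2+2\gamma|S|_\infty$. Hence $|\hat\Sigma_S-\Sigma_0|_\infty=O_P(r)$.

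A non-zero off-diagonal entry of $\hat\Sigma_S$ outside $E$ forces $\lambda/2<|(S-\Sigma_0)^-|_\infty\le\bar k\delta$. As in Theorem 3.1, either hypothesis makes the number of such entries $O_P(1)$. The error matrix thus has at most $p+s+O_P(1)$ non-zero entries, and the claim follows. ∎

**Proof of Remark 4.** Lemma 3.2 holds for any positive semidefinite $S$, so only the tail of $\delta$ needs checking. Centering subtracts $\bar Y_i\bar Y_j$ from $T_{ij}$, where $\bar Y_i$ is the sample mean of $Y_i$.

Since $2\tau\ge\mathbb EY_i^2=1$, the proof of Lemma 3.3 also applies with $Y_j$ replaced by the constant 1. It gives $\mathbb P(\max_i|\bar Y_i|>2a\tau r)\le2p^{3-a}$. Changing the divisor multiplies $T$ by $n/(n-1)=1+O(r^2)$.

So for each fixed $a$, the new $\delta$ is at most $2a\tau r+O(r^2)$ outside an event of probability at most $4p^{4-a}$. Thus $\delta=O_P(r)$, and $\lambda\ge49\tau r$ gives $\mathbb EN\le4$ for large $n$. The rest of the proof is unchanged. ∎

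**Proof of Proposition 3.1.** Assumptions A0–A2 hold with $\tau=\bar k=1$. First fix $p$ and let $n\to\infty$. Then $S\to I$ in probability and $\lambda,\gamma\to0$. Hence, with probability tending to one, (2.3) holds with $\epsilon=1/2$ and $\min_iS_{ii}\ge1/2$.

By the central limit theorem, the variables $\sqrt nK_{1j}$, $j\ge2$, converge jointly in law to independent standard normals. Let $L$ count those exceeding $\sqrt{\log p}+1$ in absolute value. Then $L$ converges in law to a binomial variable with mean
$$(p-1)\,\mathbb P\big(|N(0,1)|>\sqrt{\log p}+1\big)=p^{1/2+o(1)}\qquad(p\to\infty).$$
By Chebyshev's inequality, this binomial variable exceeds $p^{1/3}$ with probability tending to one as $p\to\infty$.

We can therefore choose $n(p)\ge p^2$ so large that $\gamma\le1$ and that, with probability tending to one, the two earlier events hold together with $L\ge p^{1/3}$. For each index counted by $L$, Lemma 3.1 then gives $|\hat R_{1j}|\ge1/(2\sqrt n)$ and $|\hat\Sigma_{1j}|\ge1/(4\sqrt n)$. Both matrix norms dominate the Euclidean length of the first row. So both errors are at least $p^{1/6}/(4\sqrt n)$, whose ratio to $r$ tends to infinity. ∎

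**Proof of Proposition 3.2.** We use a star model, which Ravikumar et al. (2011) consider for a different purpose. Let $\xi_1,\dots,\xi_p$ be independent standard normals, let $\rho=1/(10\sqrt{p-1})$, and set
$$X_1=\xi_1,\qquad X_j=\rho\,\xi_1+\sqrt{1-\rho^2}\,\xi_j\quad(j\ge2).$$
Then A0 holds with $\tau=1$, and $\Sigma_0=R_0$. The off-diagonal entries of $\Sigma_0$ equal $\rho$ in the first row and column, and $\rho^2$ elsewhere. Hence $\|\Sigma_0-I\|\le0.11$, which gives A2. Moreover,
$$x^T\Omega_0x=x_1^2+\sum_{j\ge2}\frac{(x_j-\rho x_1)^2}{1-\rho^2},$$
so $s=2(p-1)$ and $(\Omega_0)_{11}\to101/100$ as $p\to\infty$. Take $n=\lceil16c^2p^2\log p\rceil$. Then (i) holds, $p\lambda\le1/4$, and $p\lambda\to1/4$.

Work on the event $\delta\le10r$, which has probability at least $1-2/p$ by Lemma 3.3. Let $M$ be $K$ or $S$. In either case $|M-\Sigma_0|_\infty\le2\delta\le5\lambda/12$. For large $p$ we have $\rho^2<\lambda/12$, so $J(M)$ vanishes off the diagonal, except in the first row and column.

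Let $B$ be the matrix obtained from $\Sigma_0$ by replacing the entries $\rho^2$ with zero. By Lemma 3.1, $J(M)-B$ has at most $3p$ non-zero entries, uniformly of size $O(1/p)$. Thus $\|J(M)-B\|\to0$. The eigenvalues of $B$ are $1$ and $1\pm1/10$, so $\|J(M)^{-1}-B^{-1}\|\to0$ as well. Also
$$(B^{-1})_{11}=\frac1{1-(p-1)\rho^2}=\frac{100}{99}.$$
The second application of $J$ changes diagonal entries by $O(\gamma)$, and $S_{11}\to1$. This proves (iii).

Finally, $\sigma_{\min}(M)\ge0.89-5/48>3/4$, and $\sigma_{\min}(J(M)^{-1})\to10/11$. In (2.3) the multiple of $I$ is non-negative, and the sign term has norm at most $p\lambda/2\le1/8$. This proves (ii). ∎
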